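\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}

\title{Fading Memory: A Simpler Proof for\\ Online Learning with Stochastic Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic feedback graph specifies the probability that playing one action reveals the loss of another. For unknown probabilities, Esposito, Fusco, van der Hoeven, and Cesa-Bianchi identified the optimal regret rates $\sqrt{(\alpha_\e/\e)T}$ and $(\delta_\e/\e)^{1/3}T^{2/3}$. Here $\alpha_\e$ and $\delta_\e$ are the independence and weak domination numbers of the graph of edges with probability at least $\e$. We give a short, self-contained proof by a different route. We run Hedge on the last observed loss of each action, and let that observation fade as it ages. One telescoping identity then replaces the reduction to deterministic graphs and the importance-weighted analysis beneath it. The learner never selects a threshold or an observability regime. All lower bounds follow from one testing lemma. That lemma also shows that the original statement needs a correction, concerning thresholds below $K^3/T$ in the second rate, where $K$ is the number of actions.
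\end{abstract}

\section{Introduction}

We consider a learner who picks one of $K$ actions in each of $T$ rounds, against losses fixed in advance by an adversary. Playing action $i$ reveals the current loss of action $j$ with probability $p(i,j)$. The matrix $\G$ of these probabilities does not change over time, and the learner is told nothing about it.

When every $p(i,j)$ is $0$ or $1$ and $\G$ is known, this is the feedback graph model of \citet{MS11}. \citet{ACDK15} determined its minimax regret up to logarithmic factors: $\sqrt{\alpha T}$ for strongly observable graphs, $\delta^{1/3}T^{2/3}$ for weakly observable ones, and $T$ otherwise (Section~\ref{sec:setting} has the definitions). Random graphs were studied under structural assumptions by \citet{ACGMMS17}, \citet{KNV16}, and \citet{GS21}. \citet{EFHC22} removed those assumptions, and their main theorem is the subject of this paper.

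The theorem is phrased in terms of the graph $G_\e$ whose edges are the pairs with $p(i,j)\ge\e$. Write $\alpha_\e$ and $\delta_\e$ for its independence and weak domination numbers. Set $L=\ln(KT)$ and $\e_0=K^3L^2/T$, and define, with $\min\emptyset=\infty$,
\begin{align}
\frac{\alpha^*}{\e_s^*}&=\min\Bigl\{\frac{\alpha_\e}{\e}\;:\;0<\e\le1,\ G_\e\text{ is strongly observable}\Bigr\},\label{eq:es}\\
\frac{\delta^*}{\e_w^*}&=\min\Bigl\{\frac{\delta_\e}{\e}\;:\;\e_0\le\e\le1,\ G_\e\text{ is observable}\Bigr\}.\label{eq:ew}
\end{align}

\begin{theorem}[Informal]\label{thm:main}
If $G_{\e_0}$ is observable, a learner who knows only $K$ and $T$ can guarantee
\[
R_T=\tilde O\Biggl(\min\Biggl\{\sqrt{\frac{\alpha^*}{\e_s^*}\,T},\ \Bigl(\frac{\delta^*}{\e_w^*}\Bigr)^{1/3}T^{2/3}\Biggr\}\Biggr),
\]
and neither rate can be improved beyond logarithmic factors. If $G_{\e_0}$ is not observable, every learner has worst-case regret at least $T/(32K^{3/2}L)$, which is linear in $T$ up to a logarithm.
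\end{theorem}

The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. They give Theorem~1 of \citet{EFHC22} with one correction. The original lets the minimum in \eqref{eq:ew} range over all $\e>0$, and in that form it is false by a power of $K$, even for a learner who knows $\G$ (Proposition~\ref{prop:counter}). The two forms coincide whenever $G_{K\e_0}$ is observable, because the unrestricted minimizer then satisfies $1/\e\le\delta_\e/\e\le K/(K\e_0)$. So we also prove the unrestricted form with $K^4$ in place of $K^3$ in the hypothesis. Proposition~\ref{prop:counter} shows that no smaller exponent suffices.

The original proof has three stages. It estimates the edge probabilities at increasing precision. It stops by a rule that optimizes over thresholds and observability regimes, and it compares the stopping time with an ideal one in each regime. Finally, it simulates a deterministic graph on blocks of rounds and invokes one of two tunings of \textsc{Exp3.G}. Its lower bounds take four separate arguments.

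Our proof reduces the problem directly to Hedge with losses in $[0,1]$. On such losses, each probability of Hedge changes by a factor of at most $e^\eta$ per round, where $\eta$ is the learning rate. The unknown probability of observing an action inherits this property. If old observations fade at rate $2\eta$, their cumulative error therefore has a known sign and a small expectation (Lemma~\ref{lem:fade}). This bounds the regret by a quantity that the learner can compute, so the doubling trick and Markov's inequality take care of the tuning. The only other task is to find a small dominating set, for which one Chernoff estimate is enough. The strongly observable rate does not need even that, and it holds without the hypothesis on $G_{\e_0}$.

\paragraph{Additional related work.}
We know of no proof of the theorem other than that of \citet{EFHC22}, from which we keep the use of round-robin play to discover edges. Their second result, for a learner who sees the whole realized graph, is not treated here.

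The closest antecedent of our estimator is the Counting Asleep Times method of \citet{NV14}. It replaces a missing loss by the last observed one when availability is i.i.d., and it is related to geometric resampling \citep{NB13,KNV16}. We add two things: the fading, which copes with observation probabilities that move with the learner, and the value toward which an observation fades. That value makes the estimate optimistic for unlikely actions, as in implicit exploration \citep{KNVM14}. It makes it pessimistic for a dominant action, as \citet{LTZZ23} do for vertices without self-loops. \citet{SZ23} use the slow movement of exponential weights to handle unknown observation probabilities, by means of snapshots and rejection sampling. \citet{ZM24} avoid importance weights in ordinary bandits by other means. Our argument needs $\G$ to be fixed, which is consistent with the impossibility results of \citet{CHK16} for hidden adversarial graphs. The combinatorial facts in Lemmas~\ref{lem:Q} and~\ref{lem:sparse} go back to \citet{ACDK15}, and we include proofs of both.

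\section{Problem Setting}\label{sec:setting}

Let $V=\{1,\dots,K\}$ and assume $K,T\ge2$, so that $L>1$. In a directed graph $G$ on $V$, with self-loops allowed, $\Nin(j)$ and $\Nout(j)$ denote the in- and out-neighborhoods of $j$. A vertex $j$ is \emph{observable} if $\Nin(j)\ne\emptyset$. It is \emph{strongly observable} if $\Nin(j)$ contains $j$ or contains all other vertices. The graph has either property when all of its vertices do. A vertex or graph with the first property but not the second is \emph{weakly observable}.

The independence number $\alpha(G)$ is the largest size of a set with no edge between distinct members. A \emph{weakly dominating set} is a nonempty set that contains an in-neighbor of every weakly observable vertex, and $\delta(G)$ is the least size of such a set.\footnote{Nonemptiness keeps the second rate from being zero on strongly observable graphs. \citet{EFHC22} do not require the members of the set to be dominated. On weakly observable graphs this changes $\delta$ by a factor of at most $2$.} Adding edges to an observable graph increases neither $\alpha$ nor $\delta$.

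The adversary fixes $\G$ and losses $\ell_1,\dots,\ell_T\colon V\to[0,1]$. In round $t$ the learner plays $I_t$. A fresh edge set $E_t$ is drawn, containing each pair $(i,j)$ independently with probability $p(i,j)$. The learner then sees $(j,\ell_t(j))$ for each $j$ with $(I_t,j)\in E_t$, and nothing else. The regret is
\[
R_T=\max_{k\in V}\ \E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(k)\bigr).
\]

Besides Pinsker's inequality and the chain rule for relative entropy, we use two textbook facts. The first is the Hedge bound \citep[Theorem~2.2]{CL06}. If $q_1$ is uniform on $V$ and $q_{t+1}(j)\propto q_t(j)e^{-\eta y_t(j)}$ with $\eta>0$ and arbitrary $y_t\in[0,1]^V$, then for all $n$ and $k$,
\begin{equation}\label{eq:hedge}
\sum_{t\le n}\bigl(\langle q_t,y_t\rangle-y_t(k)\bigr)\le\frac{\ln K}{\eta}+\frac{\eta n}{8}.
\end{equation}
The second is the Chernoff bound for a binomial variable $X$ with mean $\nu$ \citep[Theorems~4.4 and~4.5]{MU05}:
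\begin{equation}\label{eq:chernoff}
\Prob(X\le\nu/2)\le e^{-\nu/8},\qquad \Prob(X\ge2\nu)\le e^{-\nu/3}.
\end{equation}

\section{Fading Memory Approach}\label{sec:upper}

This section builds the algorithm in three steps: a loss estimate, a regret bound for fixed parameters, and a tuning rule. The proofs are in Appendix~\ref{app:upper}. We assume throughout that every $j$ has $p(i,j)>0$ for some $i$, since otherwise no upper bound is claimed.

\subsection{Estimating the Losses}

\begin{algo}[\textsc{FadingHedge}]\label{alg:fade}
The parameters are $\eta>0$, $\gamma\in(0,\frac12]$, and a distribution $\mu$ with full support on $V$. Start with $q_1$ uniform. In round $t=1,2,\dots$ of the run:
\begin{enumerate}
\item For each action $j$, let $s<t$ be the last round of the run in which $j$ was observed, and set
\[
u_t(j)=e^{-2\eta(t-s)},\qquad y_t(j)=u_t(j)\,\ell_s(j)+\bigl(1-u_t(j)\bigr)\,q_t(j).
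\]
If there is no such round, set $u_t(j)=0$ and $y_t(j)=q_t(j)$.
\item Play $I_t\sim\pi_t=(1-\gamma)q_t+\gamma\mu$, and update $q_{t+1}(j)\propto q_t(j)e^{-\eta y_t(j)}$.
\end{enumerate}
\end{algo}

Given the past, action $j$ is observed in round $t$ with probability $P_t(j)=\sum_i\pi_t(i)p(i,j)>0$. The learner never estimates this number. We only use the fact that it moves slowly.

\begin{definition}[Slow sequence]
A positive random sequence $(w_t)$ is \emph{slow} if each $w_t$ is determined before round $t$ and $e^{-\eta}\le w_{t+1}/w_t\le e^{\eta}$.
\end{definition}

Since $y_t\in[0,1]^V$, each $q_t(j)$ is slow. Positive constants, sums of slow sequences, and their positive multiples are slow, so $1-q_t(j)=\sum_{i\ne j}q_t(i)$ and $P_t(j)$ are slow. So is $q_t(j)(1-q_t(j))$, because its two factors move in opposite directions.

Fix an action $j$. For numbers $g_1,g_2,\ldots\in[0,1]$, define the \emph{faded copy} $\tilde g_t=u_t(j)\,g_s$, with $s$ as in Algorithm~\ref{alg:fade}, and $\tilde g_t=0$ if there is no such $s$. The next lemma is the core of the paper.

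\begin{lemma}\label{lem:fade}
Let $(w_t)$ be slow, let $\rho_t=w_t/P_t(j)$, and let $\tau$ be a stopping time with $1\le\tau\le T$. Then
\[
0\ \le\ \E\sum_{t\le\tau}w_t\,(g_t-\tilde g_t)\ \le\ \E\Bigl[\rho_\tau+4\eta\sum_{t<\tau}\rho_t\Bigr].
\]
\end{lemma}

The reason is that an observation makes the copy jump by its current error $g_t-\tilde g_t$, and this happens with probability $P_t(j)$. In expectation, the weighted errors are thus a weighted sum of jumps, and that sum telescopes.

\subsection{Fading Memory: Reduction to Full Information}

Define the \emph{staleness} of round $t$, which the learner can compute, as
\[
c_t=\sum_{j\in V}q_t(j)\bigl(1-q_t(j)\bigr)\bigl(1-u_t(j)\bigr)\in[0,1].
\]
The matrix $\G$ enters the analysis of a run only through
\[
Q=\max_q\ \sum_{j\in V}\frac{q(j)(1-q(j))}{\sum_i\pi(i)p(i,j)},\qquad\text{where }\pi=(1-\gamma)q+\gamma\mu
\]
and $q$ ranges over the distributions on $V$. The two sides of Lemma~\ref{lem:fade} give the two halves of the following result.

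\begin{theorem}\label{thm:run}
For every action $k$ and stopping time $1\le\tau\le T$, Algorithm~\ref{alg:fade} satisfies
\begin{align}
\E\sum_{t\le\tau}\bigl(\ell_t(I_t)-\ell_t(k)\bigr)&\le\frac{\ln K}{\eta}+\frac{\eta T}{8}+\gamma T+\E\sum_{t\le\tau}c_t,\label{eq:regret}\\
\E\sum_{t\le\tau}c_t&\le(1+4\eta T)\,Q.\label{eq:stale}
\end{align}
\end{theorem}

A quantity like $Q$ also governs the regret for known deterministic graphs \citep{ACDK15}, and it is bounded in the same way.

\begin{lemma}\label{lem:Q}
Suppose that $\gamma\mu(i)\ge1/(KT^2)$ for all $i$. Let $H$ be an observable graph on $V$ whose edges all have $p(i,j)\ge\theta>0$, and let $D$ be a weakly dominating set of $H$. Then
\[
Q\le\frac{12\,\alpha(H)L}{\theta}+\frac{1}{\theta\gamma\min_{i\in D}\mu(i)}.
\]
The last term can be dropped if $H$ is strongly observable.
\end{lemma}

\subsection{Explore then Double the Budget}

The final algorithm guesses its own regret $B$ and doubles the guess when the total staleness exceeds it. It avoids choosing a threshold by exploring a dominating set at every scale at once. Let $M=\lceil\log_2T\rceil$, and note that $M\le\min\{T,\frac32L\}$.

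\begin{algo}\label{alg:double}
Start with $B=\sqrt{T\ln K}$ and repeat the following \emph{epoch} until the $T$ rounds are over.
\begin{enumerate}
\item Play each action $m=\lfloor B/K\rfloor$ times. For $1\le r<M$, let $H_r$ be the graph of edges seen at least $2^r$ times in these plays, and let $D_r$ be a smallest weakly dominating set of $H_r$. Let $D_0=V$, and let $\mu$ be the average of the uniform distributions on $D_0,\dots,D_{M-1}$.
\item Start a new run of \textsc{FadingHedge} with $\eta=(\ln K)/B$, $\gamma=\min\{B/T,\frac12\}$, and $\mu$. End it after the first round in which its total staleness exceeds $B$. Then double $B$.
\end{enumerate}
\end{algo}

By \eqref{eq:regret}, an epoch costs $O(B)$ whether or not the guess is right. By \eqref{eq:stale}, an epoch with a large enough guess is probably the last. These two facts give the upper bound, for all thresholds simultaneously.

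\begin{theorem}\label{thm:upper}
For every $\G$, every loss sequence, and every $\e\in(0,1]$, Algorithm~\ref{alg:double} satisfies the following bounds, with absolute implied constants.
\begin{enumerate}
\item[(a)] If $G_\e$ is strongly observable, then $R_T=O\bigl(L\sqrt{\alpha_\e T/\e}\bigr)$.
\item[(b)] If $G_\e$ is observable, then $R_T=O\bigl((L^2\delta_\e/\e)^{1/3}T^{2/3}+L\sqrt{KT/\e}\bigr)$.
\end{enumerate}
\end{theorem}

In (b), the ratio of the second term to the first is $(\e_0/(\e\delta_\e^2))^{1/6}$, which is at most $1$ for $\e\ge\e_0$. Taking the minimizers in \eqref{eq:es} and \eqref{eq:ew} therefore proves the upper bound of Theorem~\ref{thm:main}. Multiplying $\e_0$ by a fixed constant affects only the implied constants.

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold even if the learner knows $\G$ and sees all of $E_t$ after each round. They all follow from one lemma, whose instance is a variant of those of \citet{ACDK15,ACGMMS17} and \citet{EFHC22}. The learner must decide whether some action in a set $U$ beats a reference action $o$, while every other action is expensive. The proofs are in Appendix~\ref{app:lower}.

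\begin{lemma}\label{lem:test}
Let $U\subset V$ be nonempty, let $o\in V\setminus U$, and put $d(i)=\frac1{|U|}\sum_{k\in U}p(i,k)$. Let $a,b\ge0$ be such that $d(i)\le a$ for $i\in U\cup\{o\}$ and $d(i)\le b$ for all other $i$. Then every learner has, on some loss sequence,
\[
R_T\ge\frac T{32}\min\bigl\{1,\ (aT)^{-1/2},\ (bT)^{-1/3}\bigr\},
\]
where a negative power of $0$ is $\infty$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $G$ be a graph on $V$ and let $\e\in(0,1]$. Set $p(i,j)=\e$ on the edges of $G$ and $p(i,j)=0$ elsewhere. Then the worst-case regret of every learner is
\begin{enumerate}
\item[(a)] $\Omega\bigl(\sqrt{\alpha(G)T/\e}\bigr)$ if $T\ge\alpha(G)^3/\e$;
\item[(b)] $\Omega\bigl((\delta(G)/(\e\ln^2K))^{1/3}\,T^{2/3}\bigr)$ if $G$ is weakly observable and $T\ge\delta(G)/\e$.
\end{enumerate}
For an arbitrary $\G$ and any $\e>0$, the worst-case regret of every learner is
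\begin{enumerate}
\item[(c)] at least $\frac1{32}\min\{T,\sqrt{T/\e}\}$ if $G_\e$ is not observable.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the tightness claim of Theorem~\ref{thm:main}, in the same sense as in \citet{EFHC22}. Part (c) with $\e=\e_0$ is its last claim. The factor $K^{-3/2}$ there is unavoidable: if every $p(i,j)$ equals $\e_0/2$, then Theorem~\ref{thm:upper}(a) gives regret $O(T/K^{3/2})$. If some action can never be observed, part (c) with $\e=1/T$ gives $T/32$.

The same lemma shows why the range of $\e$ in \eqref{eq:ew} has to be restricted.

\begin{proposition}\label{prop:counter}
Fix $x\in(0,\frac13)$. For every odd $K\ge3$ and $T=K^4$, there is a $\G$ such that
\begin{enumerate}
\item[(i)] $G_\e$ is observable at $\e=K^{4-3x}/T$;
\item[(ii)] $G_\e$ is weakly observable at $\e=K^{3-2x}/T$, with $(\delta_\e/\e)^{1/3}T^{2/3}=TK^{2x/3-1}$;
\item[(iii)] every learner has worst-case regret at least $TK^{x-1}/64$.
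\end{enumerate}
\end{proposition}

For large $K$, the threshold in (i) exceeds any fixed multiple of $\e_0$, so the original hypothesis holds. Yet (iii) exceeds the rate in (ii) by the factor $K^{x/3}/64$, while $L=5\ln K$. The discrepancy enters the original proof in the block reduction. There the weakly observable bound for \textsc{Exp3.G} is applied without its requirement of at least $K^3\ln K/\delta^2$ rounds \citep[Theorem~2]{ACDK15}.

\appendix

\section{On the Computation of the Dominating Sets}

Algorithm~\ref{alg:double} never computes an independence number. It uses $O(K)$ operations per round, apart from finding $O(\log^2T)$ dominating sets in total. Greedy set cover finds each of them in polynomial time within a factor $1+\ln K$ of the optimum \citep[Chapter~2]{V01}. With that choice, the proof below gives Theorem~\ref{thm:upper} with $(1+\ln K)\delta_\e$ in place of $\delta_\e$.

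\section{Missing Results from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:fade}}

Let $z_t=g_t$ if $j$ is observed in round $t$, and $z_t=\tilde g_t$ otherwise. Then $z_t\in[0,1]$, $\tilde g_1=0$, and $\tilde g_{t+1}=e^{-2\eta}z_t$. Given the past, $z_t-\tilde g_t$ has mean $P_t(j)(g_t-\tilde g_t)$. Both $\rho_t$ and the event $\{t\le\tau\}$ are determined before round $t$, so
\[
\E\sum_{t\le\tau}w_t(g_t-\tilde g_t)
=\E\sum_{t\le\tau}\rho_t(z_t-\tilde g_t)
=\E\Bigl[\rho_\tau z_\tau+\sum_{t<\tau}\bigl(\rho_t-e^{-2\eta}\rho_{t+1}\bigr)z_t\Bigr].
\]
As a ratio of two slow sequences, $\rho_t$ satisfies $e^{-2\eta}\le\rho_{t+1}/\rho_t\le e^{2\eta}$. Hence
\[
0\le\rho_t-e^{-2\eta}\rho_{t+1}\le(1-e^{-4\eta})\rho_t\le4\eta\rho_t,
\]
and both inequalities follow. \qed

\subsection{Proof of Theorem~\ref{thm:run}}

We have $\langle\pi_t,\ell_t\rangle\le\langle q_t,\ell_t\rangle+\gamma$, and \eqref{eq:hedge} holds on every sample path. So \eqref{eq:regret} follows once we show that
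\begin{equation}\label{eq:error}
\E\sum_{t\le\tau}\Bigl[\,\sum_{j\ne k}q_t(j)\bigl(\ell_t(j)-y_t(j)\bigr)+\bigl(1-q_t(k)\bigr)\bigl(y_t(k)-\ell_t(k)\bigr)\Bigr]\le\E\sum_{t\le\tau}c_t.
\end{equation}
Fix an action $j$, drop it from the notation, and put $g_t=1-\ell_t$. By the definition of $y_t$,
\[
1-y_t=\tilde g_t+(1-u_t)(1-q_t),\qquad y_t=\tilde\ell_t+(1-u_t)q_t.
\]
Therefore
\begin{align*}
q_t(\ell_t-y_t)&=q_t(1-q_t)(1-u_t)-q_t(g_t-\tilde g_t),\\
(1-q_t)(y_t-\ell_t)&=q_t(1-q_t)(1-u_t)-(1-q_t)(\ell_t-\tilde\ell_t).
\end{align*}
Summed over $t\le\tau$, each subtracted term has nonnegative expectation, by Lemma~\ref{lem:fade} with $w_t=q_t$ and $w_t=1-q_t$ respectively. Adding the first line for all $j\ne k$ to the second line for $j=k$ gives \eqref{eq:error}.

For \eqref{eq:stale}, apply the upper bound of Lemma~\ref{lem:fade} with $w_t=q_t(j)(1-q_t(j))$ to the constant sequence $1$, whose faded copy is $u_t(j)$. Sum over $j$, and use that $\sum_jq_t(j)(1-q_t(j))/P_t(j)\le Q$ in every round. \qed

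\subsection{Proof of Lemma~\ref{lem:Q}}

Fix $q$, take neighborhoods in $H$, and write $\alpha=\alpha(H)$. We have $\pi\ge q/2$, and the $j$-th denominator in $Q$ is at least $\theta\pi(\Nin(j))$. There are three kinds of vertices.

A weakly observable vertex has an in-neighbor in $D$. These vertices therefore contribute at most $1/(\theta\gamma\min_{i\in D}\mu(i))$ in total, and there are none if $H$ is strongly observable.

A strongly observable vertex $j$ without a self-loop has $\pi(\Nin(j))\ge(1-q(j))/2$. These vertices contribute at most $2/\theta$.

For the set $A$ of vertices with self-loops we use level sets, in the spirit of \citet{LST18}. Let $A_x=\{j\in A:\pi(\Nin(j))\le1/x\}$. For every nonempty $S\subseteq A_x$, double counting gives
\[
\sum_{i\in S}\pi(i)\,\pi(\Nout(i)\cap S)=\sum_{j\in S}\pi(j)\,\pi(\Nin(j)\cap S)\le\frac{\pi(S)}x.
\]
So some $i\in S$ has $\pi(\Nout(i)\cap S)\le1/x$. Deleting from $S$ the in- and out-neighbors of $i$, which include $i$, removes mass at most $2/x$. Start from $S=A_x$ and repeat until nothing is left. The selected vertices are independent, so $\pi(A_x)\le2\alpha/x$. Since $A_x$ is empty for $x>KT^2$,
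\[
\sum_{j\in A}\frac{\pi(j)}{\pi(\Nin(j))}=\int_0^\infty\pi(A_x)\,dx\le1+\int_1^{KT^2}\frac{2\alpha}x\,dx\le1+4\alpha L.
\]
Thus $A$ contributes at most $(2+8\alpha L)/\theta$. The last two kinds together contribute at most $(4+8\alpha L)/\theta\le12\alpha L/\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a comparator $k$. All statements about an epoch are conditional on the history before it.

\paragraph{An epoch costs at most $6B$.}
Step~1 lasts at most $B$ rounds. In Step~2 the total staleness is at most $B+1$. Also $(\ln K)/\eta=B$ and $\gamma T\le B$, and $\eta T\le B$ because $B^2\ge T\ln K$. By \eqref{eq:regret}, the expected regret of the epoch against $k$ is at most $4B+B/8+1\le6B$.

\paragraph{An epoch with a large budget is probably the last.}
Put
\[
B^*=24L\sqrt{\frac{\alpha_\e T}{\e}}\quad\text{in case (a)},\qquad
B^*=14\Bigl(\frac{L^2\delta_\e}{\e}\Bigr)^{1/3}T^{2/3}+96L\sqrt{\frac{KT}{\e}}\quad\text{in case (b)}.
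\]
We claim that an epoch with $B\ge B^*$ is followed by another with probability at most $1/4$. We may assume that the epoch reaches Step~2. Since $c_t\le1$, we may also assume that $B<T$. Then $\eta T\ge\ln2>1/2$ and $\gamma\ge B/(2T)$. Lemma~\ref{lem:Q} applies, because $\gamma\ge1/T$ and $\mu(i)\ge1/(MK)$. Given the outcome of Step~1, Markov's inequality and \eqref{eq:stale} bound the probability that the total staleness exceeds $B$ by $6\eta TQ/B\le6LTQ/B^2$. This is at most $1/8$ whenever
\begin{equation}\label{eq:enough}
48\,LTQ\le B^2.
\end{equation}

In case (a), Lemma~\ref{lem:Q} with $H=G_\e$ gives $Q\le12\alpha_\e L/\e$, so \eqref{eq:enough} always holds.

In case (b), we have $B>B^2/T\ge96^2L^2K/\e$, and so $24\ln(8K^2)\le m\e\le T$. Choose the integer $r$ with $m\e/4<2^r\le m\e/2$. It satisfies $1\le r<M$. We apply \eqref{eq:chernoff}, together with the monotonicity of binomial tails in the success probability. A pair with $p(i,j)\ge\e$ is missing from $H_r$ with probability at most $e^{-m\e/8}$. A pair with $p(i,j)<\e/8$ is present with probability at most $e^{-m\e/24}$. By a union bound over the $K^2$ pairs,
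\[
G_\e\subseteq H_r\subseteq G_{\e/8}\quad\text{with probability at least }7/8.
\]
On this event $H_r$ is observable and $|D_r|\le\delta_\e$, so $\mu(i)\ge1/(M\delta_\e)$ on $D_r$. Lemma~\ref{lem:Q} with $H=H_r$ and $\theta=\e/8$ gives
\[
Q\le\frac{96KL}{\e}+\frac{8M\delta_\e}{\e\gamma}\le\frac{96KL}{\e}+\frac{24L\delta_\e T}{\e B}.
\]
As $B\ge B^*$, each of the last two terms is at most $B^2/(96LT)$, so \eqref{eq:enough} holds. The claim follows, since $1/8+1/8=1/4$.

\paragraph{Summing over epochs.}
Let $\bar B$ be the first budget in the doubling sequence that is at least $B^*$. Then $\bar B\le2B^*$, because $B^*\ge\sqrt{T\ln K}$. The earlier budgets sum to less than $\bar B$, and the epoch with budget $2^n\bar B$ takes place with probability at most $4^{-n}$. Hence
\[
R_T\le6\Bigl(\bar B+\sum_{n\ge0}4^{-n}\,2^n\bar B\Bigr)=18\bar B\le36B^*,
\]
which proves both bounds. \qed

\section{Proofs of Lower Bounds}\label{app:lower}

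\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\Delta=\frac18\min\{1,(aT)^{-1/2},(bT)^{-1/3}\}$. Draw the losses independently across rounds and actions. Under $\Prob_0$, each action in $U$ has a Bernoulli loss with mean $\frac12$, action $o$ has the constant loss $\frac12-\Delta$, and all other actions have loss $1$. For $k\in U$, the law $\Prob_k$ differs only in that the mean of $k$ is $\frac12-2\Delta$. Let $T_i$ count the plays of $i$, and let $T_{\rm bad}$ count the plays outside $U\cup\{o\}$.

Suppose that $R_T<\Delta T/4$ on every loss sequence. Comparing with $o$ under $\Prob_0$ and with $k$ under $\Prob_k$ gives
\[
\E_0T_o>\tfrac34T,\qquad \E_0T_{\rm bad}<\tfrac12\Delta T,\qquad \E_kT_o<\tfrac14T.
\]
So the laws of the learner's actions and observations under $\Prob_0$ and $\Prob_k$ are at total variation distance more than $\frac12$. By Pinsker's inequality, the relative entropy $\mathrm{KL}_k$ of the first law with respect to the second exceeds $\frac12$.

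Given the past, $I_t$, and $E_t$, the losses seen in round $t$ have the same law under both measures unless $(I_t,k)\in E_t$. In that case their relative entropy is $-\frac12\ln(1-16\Delta^2)\le16\Delta^2$. The chain rule therefore gives $\mathrm{KL}_k\le16\Delta^2\sum_ip(i,k)\,\E_0T_i$. Averaging over $k\in U$ yields
\[
\frac12<16\Delta^2\sum_id(i)\,\E_0T_i\le16\Delta^2aT+8\Delta^3bT\le\frac14+\frac1{64},
\]
a contradiction.
\end{proof}

For weakly observable graphs we need a version of Lemma~8 of \citet{ACDK15}. As there, the proof combines greedy covering with random sampling.

\begin{lemma}\label{lem:sparse}
A weakly observable graph $G$ has an independent set $J$ of weakly observable vertices such that $|J|\ge\delta(G)/(8+8\ln K)$ and every vertex has at most $h=\lceil\log_2(8K^2)\rceil$ out-neighbors in $J$.
\end{lemma}

\begin{proof}
Let $W$ be the set of weakly observable vertices. For nonempty $S\subseteq W$, put $f(S)=\max_i|\Nout(i)\cap S|\ge1$. Choose $S$ to maximize $\lambda=|S|/f(S)\ge1$. When $W$ is covered greedily by out-neighborhoods, each step covers at least a $1/\lambda$ fraction of what remains. Hence $\delta(G)\le1+\lambda\ln K\le\lambda(1+\ln K)$.

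Sample each vertex of $S$ independently with probability $1/(2f)$, where $f=f(S)$. Let $J$ consist of the sampled vertices with no sampled out-neighbor, so that $J$ is independent. Vertices of $W$ have no self-loops, so a sampled vertex belongs to $J$ with probability at least $\frac12$. Thus $\E|J|\ge\lambda/4$. The event that some vertex has at least $h$ sampled out-neighbors has probability at most $K\binom fh(2f)^{-h}\le K2^{-h}\le1/(8K)$. It contributes at most $1/8\le\lambda/8$ to $\E|J|$, so some outcome outside it has $|J|\ge\lambda/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each part is a choice of $U$ and $o$ in Lemma~\ref{lem:test}.

(a) Write $\alpha=\alpha(G)$. Let $U\cup\{o\}$ be a largest independent set if $\alpha\ge2$, and any two vertices otherwise. Then $|U|\ge\alpha/2$, and each vertex of $U\cup\{o\}$ has at most one out-neighbor in $U$. So we may take $a=2\e/\alpha$ and $b=\e$. When $\e T\ge\alpha^3$, the minimum in Lemma~\ref{lem:test} equals $\sqrt{\alpha/(2\e T)}$.

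(b) Take $J$ from Lemma~\ref{lem:sparse}. If $|J|\ge2$, pick $o\in J$ and let $U=J\setminus\{o\}$. If $J=\{v\}$, let $U=J$ and pick $o\ne v$ outside $\Nin(v)$, which is possible because $v$ is not strongly observable. In both cases no edge goes from $U\cup\{o\}$ into $U$, and $|U|\ge|J|/2$. So we may take $a=0$ and $b=2\e h/|J|=O(\e\ln^2K/\delta(G))$. The lemma gives the claimed rate or $\Omega(T)$, whichever is smaller, and the claimed rate is $O(T)$ because $T\ge\delta(G)/\e$.

(c) Some vertex $v$ has $p(i,v)<\e$ for all $i$. Take $U=\{v\}$, any $o\ne v$, and $a=b=\e$. The minimum in Lemma~\ref{lem:test} equals $\min\{1,(\e T)^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Write $K=2n+1$ and name the actions $v_1,\dots,v_n,v_1',\dots,v_n',o$. For $1\le i\le n$, set
\[
p(v_i,v_i)=\frac{K^{3-2x}}T,\qquad p(v_i',v_i)=p(v_i',v_i')=p(v_1',o)=\frac{K^{4-3x}}T,
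\]
and let all other probabilities be $0$. Every vertex has an incoming edge of probability $K^{4-3x}/T$, which gives (i). At the smaller threshold $\e=K^{3-2x}/T$, the only weakly observable vertex is $o$. Hence $\delta_\e=1$ under either definition of $\delta$, which gives (ii).

For (iii), apply Lemma~\ref{lem:test} to $U=\{v_1,\dots,v_n\}$ and $o$. Since $n\ge K/3$, we may take $aT=3K^{2-2x}$ and $bT=3K^{3-3x}$. The minimum in the lemma is then $K^{x-1}/\sqrt3\ge K^{x-1}/2$.
\end{proof}

\end{document}
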